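\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill $\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newenvironment{proof}{\noindent\textbf{Proof: }}{\qed \smallbreak}

\begin{document}

\parskip 1ex

\title{Jamming Rates $1/e$ and $1/2$ Are Thresholds for Packet Latency\\
of Deterministic Broadcasting\\
without Control Messages or Collision Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study deterministic broadcasting by $n\ge 4$ stations on a multiple access channel without collision detection.
A leaky-bucket adversary injects packets at rate~$\rho$ and jams rounds at rate~$\lambda$, both with burstiness $\beta\ge 2$.
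Algorithms may know $n$, $\lambda$ and~$\beta$.
For fixed positive rates with $\rho+\lambda<1$, we show that the optimal worst-case packet latency of non-adaptive algorithms, which use no control bits, is $\Theta(n+\beta\log n)$ if $\lambda<1/e$ and $\Theta(n\beta)$ if $\lambda>1/e$.
The previous upper bound was $\cO(n\beta)$ for all rates.
A second threshold appears when $\lambda$ is fixed and the spare capacity $\eps=1-\rho-\lambda$ tends to zero.
For $\lambda>1/2$ the optimal latency is $\Theta(n\beta/\eps)$.
For $\lambda<1/2$ it is $\cO(n\beta+(n\log(2/\eps)+\beta)/\eps)$.
When control bits may be attached to packets, but a station without packets still cannot transmit, we determine the optimal latency up to constant factors in $n$, $\beta$ and~$\eps$, for each fixed positive jamming rate other than $1/e$ and~$1/2$ and for injection rates bounded away from zero.
\end{abstract}

\section{Introduction}
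\label{sec:introduction}

On a multiple access channel without collision detection, a round in which nothing is heard has three possible explanations.
No station transmitted, several stations did, or the round was jammed.
This makes it difficult to find out which stations hold packets, since a station that is offered the channel and is not heard may have nothing to send or may have been jammed.

Anantharamu, Chlebus, Kowalski and Rokicki~\cite{ACKR} gave two deterministic ways around this difficulty, for $n$ stations and an adversary with injection rate~$\rho$, jamming rate~$\lambda$ and burstiness~$\beta$.
In their adaptive algorithms, a station with an empty queue says so in a control message.
In their non-adaptive algorithms, where only packets are transmitted, each station is offered the channel for longer than the adversary can jam without a break.
For fixed rates, the first approach gives packet latency $\cO(n+\beta)$ and the second gives $\cO(n\beta)$.
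Comparing these two classes of algorithms and assessing the impact of jamming were stated goals of~\cite{ACKR}.
The authors noted that their algorithms suggest that both features matter, and that they had no impossibility results to confirm this.

We ask whether the burstiness really has to be paid once per station.
It turns out that this depends on the jamming rate.
It has to be paid once per station if $\lambda>1/e$, and only $\Theta(\log n)$ times if $\lambda<1/e$.
As the load approaches the capacity of the channel, the cost $n\beta$ gets divided by the spare capacity if $\lambda>1/2$, but not if $\lambda<1/2$.

\paragraph{A summary of the results and methods.}

All algorithms in this paper are deterministic and distributed, and the channel has no collision detection.
An algorithm is \emph{non-adaptive} when each message is just a packet.
We call an algorithm \emph{piggybacking} when each message contains a packet, possibly with control bits attached.
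Every non-adaptive algorithm is a piggybacking one.
Our lower bounds hold for all piggybacking algorithms, even those that know all the parameters of the adversary.
Our algorithms know $n$, $\lambda$ and $\beta$, but not~$\rho$.
The non-adaptive algorithms for jamming in~\cite{ACKR} similarly have a bound on $\beta/(1-\lambda)$ in their code.
We write $\lg$ for $\log_2$.

\begin{theorem}
\label{thm:fixed}
Fix $\rho,\lambda>0$ with $\rho+\lambda<1$.
For $n\ge 4$ and $\beta\ge 2$, the optimal packet latency of non-adaptive algorithms against the adversary of type $(\rho,\lambda,\beta)$ is
\[
\Theta(n+\beta\lg n)\ \text{ if } \lambda<1/e,
\qquad\qquad
\Theta(n\beta)\ \text{ if } \lambda>1/e .
\]
The same holds for piggybacking algorithms.
The constants depend only on $\rho$ and~$\lambda$.
\end{theorem}

For $\beta=n$, this improves the non-adaptive bound of~\cite{ACKR} from $\cO(n^2)$ to an optimal $\cO(n\lg n)$ below the threshold.
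Above the threshold, it shows that $n^2$ is optimal, while control messages give~$\cO(n)$.
Attaching any number of control bits to packets does not close this gap.
The advantage of adaptive algorithms comes from letting an \emph{empty} station transmit.

The second theorem includes the dependence on the load.

\begin{theorem}
\label{thm:main}
Fix $\lambda\in(0,1)$, different from $1/e$ and $1/2$, and fix $\rho_0>0$.
Let $n\ge 4$, $\beta\ge 2$ and $\rho_0\le\rho<1-\lambda$.
Put $\eps=1-\rho-\lambda$ and
\[
\Lambda=
\begin{cases}
\beta\lg n+(n+\beta)/\eps & \text{if } \lambda<1/e,\\
n\beta+(n+\beta)/\eps & \text{if } 1/e<\lambda<1/2,\\
n\beta/\eps & \text{if } \lambda>1/2 .
\end{cases}
\]
The optimal packet latency of piggybacking algorithms against the adversary of type $(\rho,\lambda,\beta)$ is $\Theta(\Lambda)$.
The optimal packet latency of non-adaptive algorithms is $\Theta(\Lambda)$ if $\lambda>1/2$, and is between $\Omega(\Lambda)$ and $\cO\bigl(\Lambda+\frac{n}{\eps}\lg\frac{2}{\eps}\bigr)$ if $\lambda<1/2$.
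The constants depend only on $\lambda$ and~$\rho_0$.
\end{theorem}

For example, let $\beta=n$ and $\eps=n^{-1/2}$.
The optimal non-adaptive latency in the three ranges of $\lambda$ is then $n^{3/2+o(1)}$, $\Theta(n^2)$ and $\Theta(n^{5/2})$.
Table~\ref{tab:results} compares the bounds with the earlier ones.

\begin{table}[t]
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|c|}
\hline
Jamming rate & Upper bound in \cite{ACKR} & New upper bound & New lower bound\\
\hline\hline
$0<\lambda<1/e$ & $\frac{n\beta}{\eps}$ & $\beta\lg n+\frac{n\lg(2/\eps)+\beta}{\eps}$ & $\beta\lg n+\frac{n+\beta}{\eps}$\\
\hline
$1/e<\lambda<1/2$ & $\frac{n\beta}{\eps}$ & $n\beta+\frac{n\lg(2/\eps)+\beta}{\eps}$ & $n\beta+\frac{n+\beta}{\eps}$\\
\hline
$1/2<\lambda<1$ & $\frac{n\beta}{\eps}$ & unchanged & $\frac{n\beta}{\eps}$\\
\hline
\end{tabular}
\caption{\label{tab:results}
Packet latency of non-adaptive algorithms, up to constant factors, under the assumptions of Theorem~\ref{thm:main}.
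For piggybacking algorithms, the lower bounds are the same and the factor $\lg(2/\eps)$ disappears from the upper bounds.}
\end{center}
\end{table}

The two thresholds have different causes.
When nobody is publicly known to hold a packet, progress requires choosing a set of stations that contains exactly one station with packets.
If these stations form a sparse random set, the best chance of this is about~$1/e$.
We show that, for $\lambda>1/e$, some linear number of stations can be supplied with packets so that nothing at all is heard for $\Omega(n\beta)$ rounds.
The difficulty is that the adversary has to respect its budget in \emph{every} time interval, and not only on average.
We achieve this by a matching argument and a discrepancy bound for nonlinear functions.

When some packets are publicly known to be pending, they can be used to confirm that other stations are empty.
A question to a station then gets an answer in one of two rounds, and a jammer of rate below~$1/2$ cannot keep blocking it.
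Our algorithm holds back a reserve of packets for this purpose.
For $\lambda>1/2$, we show that the adversary can make every algorithm lose $\Omega(n\beta)$ rounds in each period of length proportional to its latency, while injecting at almost the full rate.

\paragraph{Previous work on adversarial multiple access channels.}

Bender et al.~\cite{BFHKL} studied randomized backoff under adversarial arrivals.
Deterministic broadcasting by stations with queues was introduced by Chlebus et al.~\cite{CKR12}.
Chlebus et al.~\cite{CKR09} showed that injection rate~$1$ can be handled with bounded queues, but not with bounded latency and not without control bits.
Later work considered individual injection rates~\cite{ACR}, ad hoc channels~\cite{AC}, and further restrictions on adversaries~\cite{ACK}.
These papers concern channels without jamming.
The model with jamming and the upper bounds we compare with are from~\cite{ACKR}.
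We know of no earlier lower bound in that model that shows a cost of giving up control messages for $\rho+\lambda<1$.

\paragraph{Related work.}

Randomized medium access under adversarial jamming was studied by Awerbuch et al.~\cite{ARSSZ}.
Bender et al.~\cite{BKKP} and Chen et al.~\cite{CJZ} showed that jamming limits the throughput of randomized contention resolution without collision detection.
Their stations are anonymous and have one packet each, so those results do not apply to a fixed set of named stations with queues.
Gilbert et al.~\cite{GGN} studied communication against an adversary with a bounded number of disruptions, and conveyed bits by the pattern of transmissions.

Several of our tools have known sources.
The sweeps in Section~\ref{sec:upper} are a jamming-resistant form of the random schedules of Koml\'os and Greenberg~\cite{KG}; see also~\cite{CMS,DGV}.
Testing a station by having it transmit together with a known one is the echo idea of Kowalski and Pelc~\cite{KP}.
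The observation that a transmission set is useful at only a few scales goes back to Alon et al.~\cite{ABLP}.
Lemma~\ref{lem:discrepancy} adapts Harvey's proof~\cite{Harvey} of a discrepancy bound for matrices to nonlinear functions.
Lemma~\ref{lem:above-half} uses the density-restoring step from communication complexity~\cite{GLMWZ,GPW}.
The use of three stations in Lemma~\ref{lem:triples} is in the spirit of an impossibility result in~\cite{CKR09}.

\paragraph{Structure of the paper.}

Section~\ref{sec:preliminaries} defines the model.
Section~\ref{sec:algorithms} specifies the algorithms and Section~\ref{sec:upper} analyzes them.
Section~\ref{sec:fixed} gives the lower bounds needed for Theorem~\ref{thm:fixed}, and Section~\ref{sec:capacity} completes the proof of Theorem~\ref{thm:main}.
Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:preliminaries}

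We use the model of~\cite{ACKR}.

\paragraph{Multiple access channels.}

There are $n$ stations, with names in $V=\{0,\ldots,n-1\}$, and synchronous rounds numbered from~$0$.
In each round, the stations first transmit or pause, then receive feedback, and then receive newly injected packets.
A message is \emph{heard}, by all stations, if it is the only one transmitted and the round is not jammed.
Otherwise the round is \emph{void}.
All void rounds give the same feedback to all stations.

A message carries at most one packet.
A packet stays at its station until it is heard, and is then discarded.
Its \emph{delay} is the round in which it is heard minus the round of its injection.
The \emph{packet latency} of an algorithm is the supremum of the delays over all executions allowed to the adversary.

\paragraph{Adversaries.}

The adversary of \emph{type} $(\rho,\lambda,\beta)$, where $\beta$ is an integer, injects at most $\rho t+\beta$ packets and jams at most $\lambda t+\beta$ rounds in any $t$ consecutive rounds.
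Injections and jamming that obey these constraints are \emph{legal}.
A legal finite execution extends to a legal infinite one, as the adversary may stop acting.
We assume throughout that
\[
n\ge 4,\qquad \beta\ge 2,\qquad \lambda>0,\qquad \rho\ge\rho_0>0,\qquad \eps=1-\rho-\lambda>0 .
\]
Constants in asymptotic notation depend only on $\lambda$ and~$\rho_0$.

The adversary can jam at most $J=\lfloor \beta/(1-\lambda)\rfloor$ consecutive rounds.
For $r\in\{1,2\}$, any $t$ consecutive rounds include at least $\lfloor\rho t/r\rfloor$ and at most $\rho t/r+1$ of the rounds $\lceil rj/\rho\rceil$, $j\ge 0$.
Hence injecting at most $r$ packets in each of these rounds is legal.
We call the rounds $\lceil 2j/\rho\rceil$ \emph{slots}.

\paragraph{Algorithms.}

The action of a station in a round is a function of its name, of the injections into this station, and of the feedback so far.
We regard this function as defined for all histories, with the station pausing if its code specifies nothing.
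The lower bounds use only one further property of piggybacking algorithms: a station without packets does not transmit.

\paragraph{Probabilistic tools.}

McDiarmid's inequality~\cite{McDiarmid} concerns a function $G$ of $N$ independent variables that changes by at most $c$ when one variable changes.
It states that each of $\Pr(G>\E G+z)$ and $\Pr(G<\E G-z)$ is at most $\exp(-2z^2/(Nc^2))$, for $z>0$.

The Lov\'asz local lemma~\cite[Chapter 5]{AS} concerns finitely many events, each determined by a subset of a family of independent variables.
Suppose there are numbers $y(B)\in(0,1)$ such that every event $B$ satisfies $\Pr(B)\le y(B)\prod_{B'}(1-y(B'))$, where $B'$ ranges over the other events that share a variable with~$B$.
Then, with positive probability, none of the events occurs.

\section{The Deterministic Broadcast Algorithms}
\label{sec:algorithms}

We first recall an algorithm that works for all jamming rates.
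Then we give a new one for $\lambda<1/2$.
Executions of both are divided into \emph{phases}.
Following the old-go-first approach of~\cite{ACKR}, the packets injected during a phase are called \emph{old} in the next phase.

\paragraph{Round robin with jamming.}

In a phase of the non-adaptive algorithm \textsc{OF-JRRW}$(J)$ from~\cite{ACKR}, a token visits every station once.
The holder transmits its old packets, and the token moves on after $J+1$ consecutive void rounds.

\paragraph{Roll calls and sweeps.}

In a \emph{roll call}, each station privately knows whether it is a \emph{participant}, and each participant has an old packet.
The roll call makes exactly one old packet of every participant heard.
The $r$th participant to be heard learns its \emph{rank}~$r$, and all stations learn the number of participants.
We use two implementations.

The first is a \emph{sweep}, which is a fixed sequence $S_1,\ldots,S_D$ of subsets of~$V$.
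In the $t$th round of the sweep, the participants in $S_t$ that have not yet been heard transmit.
We require that all participants are heard within the $D$ rounds, for every set of participants and every legal jamming.
Stations find the ranks by counting the packets heard.
Giving each station $J+1$ consecutive rounds yields a sweep with $D=\cO(n\beta)$.
When $\lambda<1/e$, we use the shorter sweep of Lemma~\ref{lem:sweep} instead.

\paragraph{Exchanges and polls.}

An \emph{exchange} makes one private bit public at the cost of one packet being heard.
Its rounds are numbered $1,2,\ldots$ from its start.
If the bit is~$1$, then exactly the odd rounds have a lone transmitter.
If the bit is~$0$, then exactly the even rounds do.
The exchange ends when a packet is heard, and the parity of this round reveals the bit.
A station with a packet can send a bit in this way on its own.

An exchange can also ask a station $v$, which may be empty, whether it is a participant.
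This needs a designated \emph{reserve packet} at some station~$u$.
If $v$ is not a participant, then $u$ transmits the reserve packet in the even rounds and nobody transmits in the odd ones.
If $v$ is a participant and $v\ne u$, then $u$ acts in the same way, while $v$ transmits an old packet in all rounds.
If $v$ is a participant and $v=u$, then it transmits an old packet in the odd rounds only.
No station needs to know another station's private state to follow these rules.

A \emph{poll} asks the stations $0,\ldots,n-1$ in turn.
This is our second implementation of a roll call.
It consists of $n$ exchanges and uses at most $n$ reserve packets.

\paragraph{Census with a reserve.}

Algorithm \textsc{Census-With-Reserve} (\textsc{CWR}) maintains a public list of \emph{registered} packets.
An entry identifies the owner of its packet by a phase number and a rank, so every station recognizes its own entries.
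The list is initially empty.
When a phase begins, the list is either empty or has exactly $3n$ entries.
In the latter case the phase \emph{has a reserve}.

Let $q_v$ be the number of old packets at station $v$ when the phase begins.
The phase has three parts.

\begin{enumerate}
\item
\emph{Roll calls.}
There are three roll calls.
The participants are the stations with $q_v\in\{1,2\}$ in the first, those with $q_v=2$ in the second, and those with $q_v\ge 3$ in the third.
If the phase has a reserve, then the roll calls are polls.
The reserve packet is always the first one on the list, and its entry is removed when it is heard.
If the phase has no reserve, then the roll calls are sweeps.

\item
\emph{Reports.}
In the order of ranks, each participant $v$ of the third roll call sends the number $r=q_v-2$ by exchanges, spending one old packet per bit.
It uses the prefix-free gamma code of Elias~\cite{Elias}, which is $\lfloor\lg r\rfloor$ zeros followed by $r$ in binary.
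The station has enough packets, because $2\lfloor\lg r\rfloor+1\le r+1=q_v-1$.
All stations now know how many old packets remain at each rank.
These packets are registered at the end of the list.

\item
\emph{Delivery.}
Packets are transmitted in the order of the list, each one until it is heard, and their entries are removed.
If at least $3n$ packets were registered in this phase, then delivery stops when $3n$ entries remain.
Otherwise it stops when the list is empty.
\end{enumerate}

The end of each part is determined by the common feedback, so the stations stay synchronized.
Algorithm \textsc{CWR} is non-adaptive.
In its piggybacking version \textsc{P-CWR}, each participant of the third roll call attaches $q_v$ to its packet.
Its remaining $q_v-1$ old packets are then registered without a report.

The description says which packet a station transmits only to simplify the analysis.
Always transmitting the oldest packet instead changes neither the rounds in which packets are heard nor our bounds on delay.

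\section{Upper Bounds on Packet Latency}
\label{sec:upper}

We begin by recalling the bound for \textsc{OF-JRRW}$(J)$.
A phase with $x$ old packets has at most $x+n(J+1)$ rounds that are not jammed, so it lasts at most $(x+n(J+1)+\beta)/(1-\lambda)$ rounds~\cite{ACKR}.
If the previous phase lasted $T$ rounds then $x\le\rho T+\beta$.
By induction, no phase lasts more than $(n(J+1)+2\beta)/\eps$ rounds.
Packet latency is therefore at most
\begin{equation}
\label{eqn:jrrw}
2\cdot\frac{n(J+1)+2\beta}{\eps}=\cO\Bigl(\frac{n\beta}{\eps}\Bigr).
\end{equation}

Next we analyze the components of \textsc{CWR}.

\begin{lemma}
\label{lem:sweep}
If $\lambda<1/e$ then there is a sweep of length $\cO(n+\beta\lg n)$.
\end{lemma}

\begin{proof}
Choose constants $\eta\in(0,1)$ and $\mu$ with $\lambda<\mu<(1-\eta)/e$, and let $\sigma=(1-\eta)/e-\mu$.
For $1\le k\le n$, a \emph{$k$-stage} is a sequence of
\[
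\ell_k=\Bigl\lceil \frac{k\ln(2en/k)}{\sigma^2}+\frac{\beta+1}{\mu-\lambda}\Bigr\rceil
\]
subsets of $V$ with the following property.
Whenever $Y\subseteq X\subseteq V$, $|X|\le k$ and $|Y|\ge(1-\eta)k$, at least $\mu\ell_k$ of the sets meet $X$ in a single station that belongs to~$Y$.

To see that a $k$-stage exists, put each station in each set independently with probability~$1/k$.
For a given pair $(X,Y)$, a set has the required intersection with probability
\[
\frac{|Y|}{k}\Bigl(1-\frac1k\Bigr)^{|X|-1}\ge\frac{1-\eta}{e},
\]
where $0^0=1$.
By McDiarmid's inequality, the pair violates the property with probability at most $\exp(-2\sigma^2\ell_k)\le(2en/k)^{-2k}$.
There are at most $2^k(en/k)^k$ pairs, so some choice works for all of them.

Suppose a $k$-stage begins with a set $X$ of at most $k$ participants not yet heard, and ends with a set $Y$ of them still not heard.
If a set of the stage meets $X$ in a single station that belongs to $Y$, then this station transmitted alone, so the round was jammed.
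Were $|Y|\ge(1-\eta)k$, there would be at least $\mu\ell_k>\lambda\ell_k+\beta$ jammed rounds.
Hence $|Y|<(1-\eta)k$.

Let $k_0=n$ and $k_{i+1}=\lceil(1-\eta)k_i\rceil-1$.
The concatenation of $k_i$-stages, for as long as $k_i\ge1$, is a sweep.
Since $k_i\le(1-\eta)^in$, there are $\cO(\lg n)$ stages.
The function $k\ln(2en/k)$ increases on $(0,n]$, so
\[
\sum_i k_i\ln\frac{2en}{k_i}\le n\sum_{i\ge0}(1-\eta)^i\ln\frac{2e}{(1-\eta)^i}=\cO(n).
\]
The total length is $\cO(n+\beta\lg n)$.
\end{proof}

\begin{lemma}
\label{lem:exchange}
If $\lambda<1/2$ then $k$ consecutive exchanges take at most $(k+\beta)/(\frac12-\lambda)$ rounds.
\end{lemma}

\begin{proof}
The rounds with a lone transmitter alternate with the other rounds of an exchange and include its last round.
So they make up at least half of the exchange, and all but the last are jammed.
If the $k$ exchanges take $z$ rounds then $z/2-k\le\lambda z+\beta$.
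\end{proof}

In the next theorem, the length of a sweep is not divided by~$\eps$.
This is because a sweep is used only after a phase with few old packets, so its cost cannot accumulate.

\begin{theorem}
\label{thm:upper}
Let $\lambda<1/2$, and suppose sweeps of length $D$ are used.
Against the adversary of type $(\rho,\lambda,\beta)$, the packet latency of \textsc{CWR} is
\[
\cO\Bigl(D+\frac{n\lg(2/\eps)+\beta}{\eps}\Bigr),
\]
and that of \textsc{P-CWR} is $\cO(D+(n+\beta)/\eps)$.
\end{theorem}

\begin{proof}
Let $a=1/(\frac12-\lambda)$, so that $a>2>1/(1-\lambda)$.
Let phase $i$ last $T_i$ rounds and have $x_i$ old packets.
Then $x_1=0$ and $x_i\le\rho T_{i-1}+\beta$ for $i\ge2$.
Let $D_i=0$ if phase $i$ has a reserve and $D_i=3D$ otherwise.

By Lemma~\ref{lem:exchange}, the roll calls take at most $D_i+a(3n+\beta)$ rounds.
By concavity, the number of bits in the reports is at most
\[
\sum_{v\in V}\bigl(1+2\lg(1+q_v)\bigr)\le n+2n\lg(1+x_i/n).
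\]
So the reports take at most $a(n+2n\lg(1+x_i/n)+\beta)$ rounds.
During delivery, a packet is heard in every round that is not jammed, so delivery takes at most $(x_i+3n+\beta)/(1-\lambda)$ rounds.

For $y\ge0$ and $0<\theta\le1$ we have $\lg(1+y)\le\lg(1/\theta)+\lg(1+\theta y)\le\lg(1/\theta)+2\theta y$.
We add up the three parts and apply this with $\theta=\eps/(8a)$, to obtain
\begin{equation}
\label{eqn:phase}
T_i\le g\,x_i+C_0+D_i,
\quad\text{where}\quad
g=\frac1{1-\lambda}+\frac\eps2,
\quad
C_0=a\Bigl(7n+3\beta+2n\lg\frac{8a}{\eps}\Bigr).
\end{equation}
Here $g\le3$.
Also $g\rho\le1-\eps/2$, because $\rho/(1-\lambda)\le1-\eps$.
With $C=C_0+3\beta$, it follows that
\begin{equation}
\label{eqn:recurrence}
T_i\le(1-\eps/2)\,T_{i-1}+C+D_i\qquad\text{for } i\ge2 .
\end{equation}

We show by induction that every $T_i$ is at most
\[
T=2C/\eps+48n+6D .
\]
For $i=1$, this follows from~\eqref{eqn:phase}.
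If phase $i$ has a reserve, it follows from~\eqref{eqn:recurrence}, since $\eps T/2\ge C$.

Suppose that $i\ge2$ and phase $i$ has no reserve.
Then fewer than $3n$ packets were registered in phase $i-1$.
A station with $q\ge3$ old packets registers at least $q-2-2\lg q\ge q/2-5$ of them.
The bound $q/2-5$ also holds for $q\le2$, where it is negative.
Thus $x_{i-1}/2-5n<3n$, that is, $x_{i-1}<16n$.
Now~\eqref{eqn:phase} gives $T_{i-1}\le48n+C+3D$, and~\eqref{eqn:recurrence} gives $T_i\le48n+2C+6D\le T$.

A packet injected in phase $i$ is heard or registered in phase $i+1$.
The entries left on the list after a phase were all registered in that phase, so the packet is heard by the end of phase $i+2$.
Its delay is at most $3T$, which is the bound for \textsc{CWR}.

Algorithm \textsc{P-CWR} has no reports, and each station registers at least as many packets as in \textsc{CWR} for the same~$q$.
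The same proof applies with $C_0=a(7n+3\beta)$.
\end{proof}

\section{Lower Bounds for Fixed Rates}
\label{sec:fixed}

In this section and the next, we fix a piggybacking algorithm and let $L$ be its packet latency against the adversary of type $(\rho,\lambda,\beta)$.
Here we construct executions in which nothing is heard for a long time.

We say that a set $S$ \emph{isolates} a set $X$ if $|S\cap X|=1$.
A \emph{script} for a station is a schedule of injections into this station.
Given a script for every station, let $S_t$ be the set of stations that transmit in round $t\ge1$ if they receive packets according to their scripts and all earlier rounds are void.

\begin{lemma}
\label{lem:blackout}
Let $X\subseteq V$ and $M\ge1$.
Suppose that the scripts of the stations in $X$ are together legal, and that it is legal to jam all the rounds $t\le M$ for which $S_t$ isolates~$X$.
Then there is a legal execution in which the stations in $X$ receive packets according to their scripts and all rounds up to $M$ are void.
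\end{lemma}

\begin{proof}
Inject nothing into the other stations, so that they never transmit, and jam the indicated rounds.
Round $0$ is void.
If all rounds before $t\le M$ are void, then the set of transmitters in round $t$ is $S_t\cap X$.
Either its size is not one or the round is jammed.
\end{proof}

\subsection{Arbitrary jamming rates}

\begin{theorem}
\label{thm:basic}
Every piggybacking algorithm has packet latency $\Omega(n+\beta\lg n)$.
\end{theorem}

\begin{proof}
We first show $L=\Omega(n)$.
Let $h=\lceil2/\rho_0\rceil+1$ and $G=\lfloor n/2^h\rfloor$.
If $G=0$ then $n$ is bounded by a constant and $L\ge1$ suffices.
Otherwise take disjoint groups $1,\ldots,G$ of $2^h$ stations each.
The script of a station in group $j$ is one packet in round $\lceil2j/\rho\rceil$, and the other scripts are empty.

Let $M=hG-1$.
There are $2^{hG}>2^M$ sets $Y$ consisting of one station from each group.
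Two of them have the same vector $(|S_t\cap Y|\bmod2)_{1\le t\le M}$.
Their symmetric difference $X$ is nonempty, contains zero or two stations of each group, and is isolated by no $S_t$ with $t\le M$.
Lemma~\ref{lem:blackout} gives $L\ge hG-\lceil2G/\rho\rceil\ge G=\Omega(n)$.

Next let $k=\lfloor\lg\min(n,\beta)\rfloor\ge1$ and $M=\lfloor\beta(k+1)/2\rfloor$.
Choose $2^k$ stations, and let the script of each be one packet in round~$0$.
Order them uniformly at random, and let $X_j$ consist of the first $2^j$, for $0\le j\le k$.

Fix a set $S$.
Conditioned on $S$ isolating $X_j$, the index $j$ is the smallest one with $S\cap X_j\ne\emptyset$ with probability at least~$1/2$.
This is clear for $j=0$, and for $j\ge1$ it holds because $X_{j-1}$ is a uniformly random half of~$X_j$.
At most one index is the smallest, so
\[
\sum_{j=0}^k\Pr(S\text{ isolates }X_j)\le2 .
\]
Hence, for some order and some $j$, the set $X_j$ is isolated by at most $2M/(k+1)\le\beta$ of the sets $S_1,\ldots,S_M$.
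Since also $|X_j|\le\beta$, Lemma~\ref{lem:blackout} gives $L>M=\Omega(\beta\lg\min(n,\beta))$.

This is $\Omega(\beta\lg n)$ if $\beta\ge\sqrt n$.
Otherwise $\beta\lg n=\cO(n)$ and the first bound suffices.
\end{proof}

\subsection{Jamming rates above $1/e$}

We want a large set $X$ that is isolated in at most a fraction $\lambda$ of the rounds in each block of about $\beta/2$ rounds.
A sparse random set has this property in expectation.
However, there are $\Omega(n)$ blocks, and each may fail with constant probability, so a union bound does not suffice.

We first discard some stations, so that each round can be controlled by a bounded number of stations and each station is used for few rounds.

\begin{lemma}
\label{lem:matching}
Let $S_1,\ldots,S_M\subseteq V$, and let $s$ and $\Delta$ be positive integers.
There are a set $U\subseteq V$ with $|V\setminus U|\le sM/\Delta$ and sets $R_t\subseteq S_t\cap U$ with $|R_t|\le s$ such that
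\begin{enumerate}
\item[\rm(a)] for each $t$, either $R_t=S_t\cap U$ or $|R_t|=s$;
\item[\rm(b)] each station belongs to at most $\Delta$ of the sets $R_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider sets $Q_t\subseteq S_t$ of size at most $s$, with each station in at most $\Delta$ of them, and choose them to maximize $\sum_t|Q_t|$.
Form a directed bipartite graph on the indices and the stations.
It has an arc $t\to v$ when $v\in S_t\setminus Q_t$, and an arc $v\to t$ when $v\in Q_t$.
Mark all indices $t$ with $|Q_t|<s$ and all vertices reachable from them.

Every marked station is in exactly $\Delta$ sets $Q_t$.
Otherwise, reversing the arcs of a simple path that leads to it from an index with $|Q_t|<s$ would increase $\sum_t|Q_t|$ and preserve the constraints.
So at most $sM/\Delta$ stations are marked.

Let $U$ be the set of unmarked stations and $R_t=Q_t\cap U$.
Then (b) holds.
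If $t$ is marked, then so is every station of $S_t\setminus Q_t$, and $R_t=S_t\cap U$.
If $t$ is unmarked, then $|Q_t|=s$ and no station of $Q_t$ is marked, so $|R_t|=s$.
\end{proof}

The next lemma does not restrict the number of functions.
For linear functions of unbiased bits, it follows from Harvey's theorem~\cite{Harvey}.
We use his stratification by magnitude and apply it to conditional expectations.

\begin{lemma}
\label{lem:discrepancy}
For every $\delta>0$ there is $\kappa>0$ with the following property.
Let $(F_b)$ be finitely many real functions of finitely many independent random bits $(x_v)$.
Suppose that changing $x_v$ changes $F_b$ by at most $w_{b,v}$, where
\[
\sum_vw_{b,v}\le1\ \text{ for every } b,
\qquad
\sum_bw_{b,v}\le\kappa\ \text{ for every } v .
\]
Then there is an outcome in which $F_b\le\E F_b+\delta$ for all~$b$.
\end{lemma}

\begin{proof}
Let $\theta=\delta/4$.
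Take $\kappa=2^{-j_0}$, with a positive integer $j_0$ so large that
\[
\kappa\le\frac{\theta^2}2
\qquad\text{and}\qquad
\frac2\theta\sum_{j>j_0}j2^{-j}\le\frac\delta2 .
\]
For $j\ge j_0$, let $V_{b,j}=\{v:w_{b,v}>2^{-j}\}$ and $N_{b,j}=|V_{b,j}|$.
Let $G_{b,j}$ be the conditional expectation of $F_b$ given the bits indexed by $V_{b,j}$.
Then $G_{b,j_0}=\E F_b$, because $V_{b,j_0}$ is empty, and $G_{b,j}=F_b$ for all large~$j$.

For each of the finitely many pairs $(b,j)$ with $j>j_0$ and $V_{b,j}\ne V_{b,j-1}$, let $B_{b,j}$ be the event
\[
G_{b,j}-G_{b,j-1}>2^{-j}\Bigl(\theta N_{b,j}+\frac{2j}\theta\Bigr).
\]
Given the bits in $V_{b,j-1}$, the function $G_{b,j}$ has mean $G_{b,j-1}$.
It depends on at most $N_{b,j}$ further bits, each of which changes it by at most $2^{1-j}$.
McDiarmid's inequality gives
\begin{equation}
\label{eqn:bad-event}
\Pr(B_{b,j})\le\exp\Bigl(-\frac{(\theta N_{b,j}+2j/\theta)^2}{2N_{b,j}}\Bigr)\le e^{-2j}\exp\Bigl(-\frac{\theta^2N_{b,j}}2\Bigr).
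\end{equation}

Set $y(B_{b,j})=e^{-2j}$.
The event $B_{b,j}$ is determined by the bits in $V_{b,j}$.
For given $v$ and $j$, at most $\kappa2^j$ indices $b$ have $v\in V_{b,j}$.
So the values $y$ of the events that involve $x_v$ add up to at most $\kappa\sum_{j\ge1}(2/e^2)^j\le\kappa/2$.
Since $1-y\ge e^{-2y}$ for $0\le y\le1/2$, the product of $1-y$ over the events that share a bit with $B_{b,j}$ is at least
\[
\exp(-\kappa N_{b,j})\ge\exp(-\theta^2N_{b,j}/2).
\]
By~\eqref{eqn:bad-event} and the local lemma, there is an outcome in which no event $B_{b,j}$ occurs.

Finally,
\[
\sum_{j>j_0}2^{-j}N_{b,j}=\sum_v\ \sum_{j:\,2^{-j}<w_{b,v}}2^{-j}\le\sum_v2w_{b,v}\le2 .
\]
Adding up the increments $G_{b,j}-G_{b,j-1}$ in this outcome gives $F_b-\E F_b\le2\theta+\delta/2=\delta$.
\end{proof}

\begin{lemma}
\label{lem:hidden-set}
For every $\lambda\in(1/e,1)$ there are $c>0$ and $n_0$ with the following property.
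Let $n,H\ge n_0$ be integers, let $M\le cnH$, and let $S_1,\ldots,S_M\subseteq V$.
Divide $1,\ldots,M$ into consecutive blocks of $H$ indices, the last one possibly shorter.
Then there is $X\subseteq V$ with $|X|\ge cn$ that is isolated by at most $\lambda H$ sets in each block.
\end{lemma}

\begin{proof}
Choose $\gamma$ with $1/e<\gamma<\lambda$, and let $p=1-1/(e\gamma)\in(0,1)$.
For all $k\ge0$,
\begin{equation}
\label{eqn:one-over-e}
kp(1-p)^{k-1}\le\frac{kp\,e^{-kp}}{1-p}\le\frac1{e(1-p)}=\gamma .
\end{equation}
Choose $s$ so large that $s$ independent trials with success probability $p$ give at most one success with probability at most~$\gamma$.
Let $\delta=\min\{(\lambda-\gamma)/s,\ p/2\}$, and take $\kappa$ from Lemma~\ref{lem:discrepancy}.
Set $c=\min\{\kappa/8,\ p/4\}$ and $n_0=\lceil4/\kappa\rceil$.

Apply Lemma~\ref{lem:matching} with $\Delta=\lfloor\kappa sH/2\rfloor\ge\kappa sH/4$.
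It gives sets $R_t$ and a set $U$ with $|U|\ge n-4M/(\kappa H)\ge n/2$.
Include each station of $U$ in $X$ independently with probability~$p$.

If $R_t=S_t\cap U$, let $I_t$ be the indicator of $|R_t\cap X|=1$.
Otherwise $|R_t|=s$, and we let $I_t$ be the indicator of $|R_t\cap X|\le1$.
In both cases, $I_t=1$ whenever $S_t$ isolates $X$.
Also $\E I_t\le\gamma$, by~\eqref{eqn:one-over-e} and the choice of~$s$.
Define
\[
F_0=-\frac{|X|}{|U|},
\qquad
F_b=\frac1{sH}\sum_{t\text{ in block }b}I_t\quad\text{for } b\ge1 .
\]

For $b\ge1$, let $w_{b,v}$ be the number of indices $t$ in block $b$ with $v\in R_t$, divided by $sH$.
Let $w_{0,v}=1/|U|$.
These numbers bound the effect of changing the membership of $v$ in~$X$.
For each $b$ they add up to at most~$1$.
For each $v$ they add up to at most $\Delta/(sH)+2/n\le\kappa$.

Take the outcome given by Lemma~\ref{lem:discrepancy}.
The bound on $F_0$ gives $|X|\ge(p-\delta)|U|\ge pn/4\ge cn$.
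The bound on $F_b$ shows that at most $\gamma H+s\delta H\le\lambda H$ sets in block $b$ isolate~$X$.
\end{proof}

\begin{theorem}
\label{thm:above-e}
If $\lambda>1/e$ then every piggybacking algorithm has packet latency $\Omega(n\beta)$.
If moreover $n$ and $\beta$ exceed a constant that depends on $\lambda$ and $\rho_0$, then there is a legal execution in which $\Omega(n\beta)$ packets are queued before any packet is heard.
\end{theorem}

\begin{proof}
If $n$ or $\beta$ is bounded by a constant, then the latency bound follows from Theorem~\ref{thm:basic}.
So let both be large.
Put $H=\lfloor\beta/2\rfloor$ and $M=\lfloor cnH\rfloor$, with $c$ from Lemma~\ref{lem:hidden-set}.
Define the scripts by giving a packet to station $j\bmod n$ in round $\lceil j/\rho\rceil$, for every $j\ge0$.
They are legal even when all are used together.

Apply Lemma~\ref{lem:hidden-set} to the resulting sets $S_1,\ldots,S_M$ to obtain a set~$X$.
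An interval of $t$ rounds meets at most two blocks that it does not contain.
So it includes at most $\lambda t+2H\le\lambda t+\beta$ rounds, among $1,\ldots,M$, in which $X$ is isolated.
By Lemma~\ref{lem:blackout}, the adversary can supply the stations of $X$ with packets and keep all rounds up to $M$ void.

Each station of $X$ receives its first packet by round $n/\rho_0$, so $L\ge M-n/\rho_0$.
After round $M$, at least $cn\lfloor\rho_0M/n\rfloor$ packets are queued.
Both quantities are $\Omega(n\beta)$ for large~$\beta$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:fixed}: }
Take $\rho_0=\rho$, and note that $\eps$ is a constant.
For $\lambda<1/e$, the upper bound follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:sweep}, and the lower bound is Theorem~\ref{thm:basic}.
For $\lambda>1/e$, the bounds are~\eqref{eqn:jrrw} and Theorem~\ref{thm:above-e}.
\qed

\section{Lower Bounds near Capacity}
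\label{sec:capacity}

To obtain a factor $1/\eps$, the adversary has to cause losses repeatedly while keeping the system fully loaded.
The algorithm can then have known packets in reserve, so we need an adversary that reacts to the execution.
We describe a common framework and then three strategies within it.

\paragraph{Periods and scenarios.}

We may assume that $L$ is finite.
Let
\[
P=L+\lceil2n/\rho\rceil+\lceil\beta/\lambda\rceil .
\]
Theorem~\ref{thm:basic} gives $P=\cO(L)$, so it suffices to bound $P$ from below.
Divide the rounds $1,2,\ldots$ into \emph{periods} of $P$ rounds.
The first $\lceil2n/\rho\rceil$ rounds of a period include at least $n$ slots.

A strategy specifies disjoint nonempty sets of stations, called \emph{units}, that do not contain station~$0$.
The $j$th slot of each period belongs to the $j$th unit.
In this slot, each station of the unit receives one packet or none.
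A \emph{scenario} specifies these choices for all units in one period.
Station~$0$ receives two packets in every slot that belongs to no unit, and its injections are the same in all scenarios.
There are no other injections, apart from any that a strategy gives to station~$0$ in the slots of units.
No slot gets more than two packets, so the injections are legal.

A slot of a unit is followed by at least $L$ rounds of the same period.
Hence, in a legal execution, the stations in units have no packets at the beginning of any period.

\paragraph{Deferring the choice of a scenario.}

During a period, the adversary keeps a nonempty set $\cA$ of scenarios.
Each has its own pattern of jamming, and all have produced the same feedback so far.
Every unit begins the period \emph{free}.
The adversary may later \emph{fix} it, by keeping only scenarios that agree on this unit.
Each strategy will ensure that every station of a free unit receives a packet in some scenario of~$\cA$.

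A station outside the free units has the same history, and so takes the same action, in all scenarios of~$\cA$.
A station of a free unit cannot transmit in the scenarios that give it no packet.
It has the same history in all the other scenarios, and we call it \emph{ready} in a round if it transmits in these.
A round is \emph{contested} if some station is ready at its beginning.

The adversary makes every contested round void in all the scenarios it keeps.
It jams the uncontested rounds evenly, at a rate $\lambda'\in[0,\lambda]$ specified by the strategy.
Namely, the $u$th uncontested round of the whole execution is jammed exactly when $\lfloor\lambda'u\rfloor>\lfloor\lambda'(u-1)\rfloor$.
An interval with $u$ uncontested rounds has at most $\lambda'u+1$ of them jammed.
These rules keep the feedback, including any control bits, the same in all scenarios of~$\cA$.

Suppose that the jamming is legal so far in all kept scenarios.
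No station of a free unit has been heard in the current period.
If a unit were still free at the end of the period, then some legal execution would have a packet with delay greater than~$L$.
So all units get fixed and a single scenario survives.
The next period continues this scenario.

\begin{lemma}
\label{lem:accounting}
Suppose that a strategy keeps the jamming legal and produces at least $K$ contested rounds in each period.
Suppose that, in each period, it injects at most $m$ packets fewer than twice the number of slots.
Then
\[
(1-\lambda')K\le(\eps+\lambda-\lambda')P+m .
\]
\end{lemma}

\begin{proof}
In the first $k$ periods, at least $\rho kP-2-km$ packets are injected.
Packets are heard only in uncontested rounds that are not jammed, so at most $(1-\lambda')k(P-K)+1$ are heard.
The packets still queued were injected in the last $L$ rounds, so there are at most $\rho L+\beta$ of them.
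Dividing by $k$ and letting $k$ grow gives $\rho P-m\le(1-\lambda')(P-K)$.
The claim follows, as $1-\lambda'-\rho=\eps+\lambda-\lambda'$.
\end{proof}

\subsection{Additive losses}

\begin{lemma}
\label{lem:triples}
For every jamming rate, $L=\Omega(n/\eps)$.
\end{lemma}

\begin{proof}
The units are $G=\lfloor(n-1)/3\rfloor\ge1$ triples.
Exactly two stations of each triple receive a packet, so $m=0$.
The set $\cA$ always contains all combinations of choices for the free triples.
Let $\lambda'=\lambda$.
Contested rounds are never jammed, so the jamming is legal.

Consider a contested round.
If two different free triples have ready stations, fix two such triples so that a ready station in each has a packet.
This causes a collision.

Otherwise only one free triple has ready stations.
If it has at least two, fix it so that two ready stations have packets, which causes a collision.
If it has exactly one and some station outside the free units transmits, fix the triple so that the ready station has a packet, which again causes a collision.
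In the remaining case, give the packets to the other two stations of the triple, so that nobody transmits.

Thus each contested round is void and fixes at most two triples.
Lemma~\ref{lem:accounting} with $K=G/2$ gives $\eps P\ge(1-\lambda)G/2=\Omega(n)$.
\end{proof}

The next two lemmas follow from Lemma~\ref{lem:triples} when $\beta$ is bounded by a constant.
In their proofs we therefore assume that $\beta$ is large, and we put
\[
H=\lfloor(\beta-1)/2\rfloor .
\]
In both proofs a unit is a single station, which may or may not receive a packet.
Station~$0$ receives one packet in the slot of each unit.
A contested round is jammed in exactly those scenarios in which it has a lone transmitter, so it is void in all scenarios.

\begin{lemma}
\label{lem:below-half}
If $\lambda<1/2$ then $L=\Omega(\beta/\eps)$.
\end{lemma}

\begin{proof}
There is one unit, so there are two scenarios and $m=1$.
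Let $\lambda'=\lambda-H/(2P)$, which is nonnegative because $P\ge\beta/\lambda$.
The adversary keeps both scenarios until the period has had $H$ contested rounds.
In a contested round, the numbers of transmitters in the two scenarios differ by one, so the round is jammed in at most one of them.
After the $H$th such round, the adversary keeps a scenario in which at most $H/2$ of them were jammed.

An interval of $t$ rounds meets at most $t/P+2$ periods.
Each has at most $H/2$ jammed contested rounds, except that the current period may have up to~$H$.
So the number of jammed rounds in the interval is at most
\[
\lambda't+1+\Bigl(\frac tP+2\Bigr)\frac H2+\frac H2=\lambda t+1+\frac{3H}2\le\lambda t+\beta .
\]
Lemma~\ref{lem:accounting} with $K=H$ gives $(1-\lambda)H\le\eps P+H/2+1$.
Hence $\eps P\ge(\frac12-\lambda)H-1=\Omega(\beta)$.
\end{proof}

\subsection{Jamming rates above $1/2$}

\begin{lemma}
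\label{lem:above-half}
If $\lambda>1/2$ then $L=\Omega(n\beta/\eps)$.
\end{lemma}

\begin{proof}
Each of the stations $1,\ldots,n-1$ is a unit, so $m=n-1$.
A scenario is a vector in $\{0,1\}^{n-1}$, and a period begins with all of them in~$\cA$.
Let $\lambda'=\lambda$.
Since $\lambda>1/2$, we can choose $\xi\in(1/2,2/3]$ with $\gamma=2\xi^2<\lambda$.
Put $\alpha=1-\gamma/\lambda\in(0,1)$.

Let $F$ be the set of free stations.
The adversary maintains the following invariant:
\begin{equation}
\label{eqn:spread}
\bigl|\{x\in\cA:x|_W=z\}\bigr|\le\xi^{|W|}\,|\cA|
\qquad\text{for all } W\subseteq F \text{ and } z\in\{0,1\}^W .
\end{equation}
It holds when a period begins.
It implies that each free station receives a packet in some scenario of~$\cA$, as the framework requires.

\emph{A contested round is jammed in at most a fraction $\gamma$ of the scenarios.}
Suppose that $k\ge1$ stations are ready and $d$ stations outside $F$ transmit.
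If $d\ge2$ then no scenario has a lone transmitter.
If $d=1$ then a lone transmitter requires that no ready station has a packet.
By~\eqref{eqn:spread}, the fraction of such scenarios is at most $\xi^k\le\xi\le2\xi^2$.
If $d=0$ then exactly one ready station must have a packet.
The fraction of such scenarios is at most $k\xi^k$.
This is at most $2\xi^2$, because $\xi\ge1/2$ covers $k=1$, and $\xi\le2/3$ makes $k\xi^k$ nonincreasing for $k\ge2$.

\emph{The strategy.}
Group the contested rounds of the period, in order, into \emph{blocks} of $H$ rounds.
The rounds of a block need not be adjacent in time.
The sets $\cA$ and $F$ change only at the end of a block, in two steps.

First, the adversary discards the scenarios in which more than $\lambda H$ rounds of the block were jammed.
The average of this number over $\cA$ is at most $\gamma H$.
By Markov's inequality, at least a fraction $\alpha$ of the scenarios remain.

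Second, it chooses an inclusion-maximal set $W\subseteq F$ for which some $z\in\{0,1\}^W$ agrees with at least a fraction $\xi^{|W|}$ of the remaining scenarios.
Such a set exists because the empty set qualifies.
It keeps only the scenarios that agree with $z$ and fixes the stations of~$W$.
This restores~\eqref{eqn:spread}, since a set violating it could be added to~$W$.

\emph{The jamming is legal.}
Stations get fixed only at the ends of blocks, and no round is contested once all are fixed.
So the contested rounds of every finished period form complete blocks.
In every kept scenario, each complete block has at most $\lambda H$ jammed rounds.
The contested rounds in a time interval consist of complete blocks and at most two parts of blocks.
Counting the uncontested rounds too, an interval of $t$ rounds has at most $\lambda t+2H+1\le\lambda t+\beta$ jammed rounds.

\emph{There are $\Omega(n)$ blocks in a period.}
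Consider the potential $\Phi=|\cA|\,\xi^{|F|}$.
It equals $(2\xi)^{n-1}$ when the period begins.
At the end of a block, the first step multiplies $\Phi$ by at least $\alpha$ and the second does not decrease it.
When the period ends, $F$ is empty and $|\cA|=1$, so $\Phi=1$.
The number $r$ of blocks therefore satisfies $\alpha^r(2\xi)^{n-1}\le1$, which means that
\[
r\ge c\,(n-1),\qquad\text{where}\quad c=\frac{\ln(2\xi)}{\ln(1/\alpha)}>0 .
\]
Lemma~\ref{lem:accounting} with $K=c(n-1)H$ gives $\eps P\ge(n-1)\bigl((1-\lambda)cH-1\bigr)=\Omega(n\beta)$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}: }
For $\lambda>1/2$, the lower bound is Lemma~\ref{lem:above-half}, and the non-adaptive algorithm \textsc{OF-JRRW}$(J)$ attains it by~\eqref{eqn:jrrw}.

For $\lambda<1/2$, Lemmas~\ref{lem:triples} and~\ref{lem:below-half} give $L=\Omega((n+\beta)/\eps)$.
Theorem~\ref{thm:basic} gives $L=\Omega(\beta\lg n)$, and Theorem~\ref{thm:above-e} gives $L=\Omega(n\beta)$ when $\lambda>1/e$.
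Together these show $L=\Omega(\Lambda)$.
The upper bounds follow from Theorem~\ref{thm:upper}, with $D=\cO(n+\beta\lg n)$ from Lemma~\ref{lem:sweep} when $\lambda<1/e$, and with $D=n(J+1)$ when $\lambda>1/e$.
\qed

\section{Conclusion}
\label{sec:conclusion}

We have determined how packet latency on a jammed channel without collision detection is affected when stations without packets cannot transmit.
For fixed rates, the round-robin algorithm \textsc{OF-JRRW}$(J)$ of~\cite{ACKR} is optimal among such deterministic algorithms if $\lambda>1/e$, and it can be improved to latency $\Theta(n+\beta\lg n)$ if $\lambda<1/e$.
If $\lambda>1/2$, it is also optimal in its dependence on the load.

Two gaps remain in these results.
For non-adaptive algorithms and $\lambda<1/2$, the upper bound has the term $(n/\eps)\lg(2/\eps)$ where the lower bound has $n/\eps$.
The extra factor is the cost of reporting queue sizes bit by bit, and we do not know whether it is needed.
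We also have not determined the optimal latency at $\lambda=1/e$, nor its dependence on $\eps$ at $\lambda=1/2$.

The sweeps of Lemma~\ref{lem:sweep} are obtained by the probabilistic method, and their design depends on $\lambda$ and~$\beta$.
It would be interesting to construct them explicitly, and to decide whether latency $\cO(n+\beta\lg n)$ can be attained for $\lambda<1/e$ without knowing~$\beta$.

\begin{thebibliography}{99}

\bibitem{ACK}
B.~A. Aldawsari, B.~S. Chlebus, and D.~R. Kowalski.
Broadcasting on adversarial multiple access channels.
arXiv:2112.14655.

\bibitem{ABLP}
N.~Alon, A.~Bar-Noy, N.~Linial, and D.~Peleg.
A lower bound for radio broadcast.
\emph{Journal of Computer and System Sciences}, 43(2):290--298, 1991.

\bibitem{AS}
N.~Alon and J.~H. Spencer.
\emph{The Probabilistic Method}.
Wiley, second edition, 2000.

\bibitem{AC}
L.~Anantharamu and B.~S. Chlebus.
Broadcasting in ad hoc multiple access channels.
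\emph{Theoretical Computer Science}, 584:155--176, 2015.

\bibitem{ACKR}
L.~Anantharamu, B.~S. Chlebus, D.~R. Kowalski, and M.~A. Rokicki.
Packet latency of deterministic broadcasting in adversarial multiple access channels.
\emph{Journal of Computer and System Sciences}, 99:27--52, 2019.
arXiv:1701.00186.

\bibitem{ACR}
L.~Anantharamu, B.~S. Chlebus, and M.~A. Rokicki.
Adversarial multiple access channels with individual injection rates.
\emph{Theory of Computing Systems}, 61(3):820--850, 2017.

\bibitem{ARSSZ}
B.~Awerbuch, A.~W. Richa, C.~Scheideler, S.~Schmid, and J.~Zhang.
Principles of robust medium access and an application to leader election.
\emph{ACM Transactions on Algorithms}, 10(4), 2014.

\bibitem{BFHKL}
M.~A. Bender, M.~Farach-Colton, S.~He, B.~C. Kuszmaul, and C.~E. Leiserson.
Adversarial contention resolution for simple channels.
In \emph{Proceedings of SPAA}, 2005.

\bibitem{BKKP}
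M.~A. Bender, T.~Kopelowitz, W.~Kuszmaul, and S.~Pettie.
Contention resolution without collision detection.
In \emph{Proceedings of STOC}, 2020.
arXiv:2004.08039.

\bibitem{CJZ}
H.~Chen, Y.~Jiang, and C.~Zheng.
Tight trade-off in contention resolution without collision detection.
In \emph{Proceedings of PODC}, 2021.
arXiv:2102.09716.

\bibitem{CKR09}
B.~S. Chlebus, D.~R. Kowalski, and M.~A. Rokicki.
Maximum throughput of multiple access channels in adversarial environments.
\emph{Distributed Computing}, 22(2):93--116, 2009.

\bibitem{CKR12}
B.~S. Chlebus, D.~R. Kowalski, and M.~A. Rokicki.
Adversarial queuing on the multiple access channel.
\emph{ACM Transactions on Algorithms}, 8(1), 2012.

\bibitem{CMS}
A.~E.~F. Clementi, A.~Monti, and R.~Silvestri.
Distributed broadcast in radio networks of unknown topology.
\emph{Theoretical Computer Science}, 302:337--364, 2003.

\bibitem{DGV}
A.~De Bonis, L.~G\k{a}sieniec, and U.~Vaccaro.
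Optimal two-stage algorithms for group testing problems.
\emph{SIAM Journal on Computing}, 34(5):1253--1270, 2005.

\bibitem{Elias}
P.~Elias.
Universal codeword sets and representations of the integers.
\emph{IEEE Transactions on Information Theory}, 21(2):194--203, 1975.

\bibitem{GGN}
S.~Gilbert, R.~Guerraoui, and C.~Newport.
Of malicious motes and suspicious sensors: On the efficiency of malicious interference in wireless networks.
\emph{Theoretical Computer Science}, 410:546--569, 2009.

\bibitem{GLMWZ}
M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman.
Rectangles are nonnegative juntas.
\emph{SIAM Journal on Computing}, 45(5):1835--1869, 2016.

\bibitem{GPW}
M.~G\"o\"os, T.~Pitassi, and T.~Watson.
Query-to-communication lifting for BPP.
In \emph{Proceedings of FOCS}, 2017.

\bibitem{Harvey}
N.~J.~A. Harvey.
A note on the discrepancy of matrices with bounded row and column sums.
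\emph{Discrete Mathematics}, 338(4):517--521, 2015.
arXiv:1307.2159.

\bibitem{KG}
J.~Koml\'os and A.~G. Greenberg.
An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels.
\emph{IEEE Transactions on Information Theory}, 31(2):302--306, 1985.

\bibitem{KP}
D.~R. Kowalski and A.~Pelc.
Deterministic broadcasting time in radio networks of unknown topology.
In \emph{Proceedings of FOCS}, 2002.

\bibitem{McDiarmid}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\end{thebibliography}

\end{document}
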